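\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\e}{\epsilon}
\newcommand{\lab}{\lambda}
\newcommand{\Lab}{\Lambda}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{Fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Integral tests in Chung type functional laws of the iterated logarithm for empirical and quantile processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the nonincreasing sequences $r_n$ for which the normalized uniform empirical process comes infinitely often within $r_n$ of a prescribed function of its limit set. The test holds for every target, however irregular, in every dimension, and also for the univariate quantile process. Its series is built from the Gaussian probability of a shifted small ball and from the first variation of that probability. It is a case of a test valid for every infinite dimensional Gaussian measure with a doubling small ball function. For border targets whose derivative has bounded variation, we also obtain a test for the local empirical process on $[0,a_n]$, when $a_n\downarrow0$, $na_n$ increases, $a_n\log\log n$ is bounded and $na_n$ is at least of order $(\log\log n)^3$. For piecewise smooth border targets on $[0,1]$ the series is explicit and yields the second term of the Chung type law.
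\end{abstract}

\section{Introduction}

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. The empirical and quantile processes are
\[
\alpha_n(t):=n^{1/2}(F_n(t)-t),\qquad \beta_n(t):=n^{1/2}(F_n^{-1}(t)-t),\qquad t\in[0,1].
\]
We write $\|\cdot\|$ for the sup-norm, $L_n:=\log\log(n\vee16)$ and $b_n:=(2L_n)^{1/2}$. Let $\SSS_1$ be the Strassen set of all $f=\int_0^\cdot f'$ with $\int_0^1f'^2\le1$, and let $\SSS_2:=\{f\in\SSS_1:f(1)=0\}$. Finkelstein \cite{Fi} proved that the almost sure limit set of $\alpha_n/b_n$ is $\SSS_2$. Mason \cite{Ma} proved that the limit set of $\alpha_n(a_n\cdot)/(a_n^{1/2}b_n)$ is $\SSS_1$ when $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/L_n\to\infty$.

Chung type functional laws describe how closely such a sequence $\xi_n/b_n$ approaches a given target $f$. They take the form
\begin{equation}\label{chung}
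\liminf_{n\to\infty}\nabla_f(L_n)\,\|\xi_n/b_n-f\|=\chi_f\quad\text{a.s.}
\end{equation}
For the Wiener process, the subject begins with Cs\'aki \cite{Cs} and de Acosta \cite{dA}, who showed that $\nabla_f(L)=L$ when $\int f'^2<1$. On the border $\int f'^2=1$, the rate depends on the regularity of $f$ (Grill \cite{Gr}, Kuelbs, Li and Talagrand \cite{KLT}). Exact constants were found by Gorn and Lifshits \cite{GL} when $f'$ has bounded variation, in which case $\nabla_f(L)=L^{2/3}$, and by Berthet and Lifshits \cite{BL} when $f'$ has locally infinite variation. For the local empirical process, (\ref{chung}) is due to Deheuvels \cite{De} for interior targets and to Varron \cite{Va} for these two classes of border targets. Berthet \cite{Be} treats small increments.

A statement such as (\ref{chung}) leaves undecided every sequence $r_n\sim\chi_f/\nabla_f(L_n)$. The complete answer would be an integral test for the value of
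\begin{equation}\label{io}
\PP\big(\|\xi_n/b_n-f\|\le r_n\ \text{ for infinitely many }n\big).
\end{equation}
The tests that we know of concern $f=0$. They start with Chung \cite{Ch}; see Mogulskii \cite{Mo} for the empirical process, Talagrand \cite{Ta} for fractional Brownian motion, and \cite{TWY} for recent work in this direction. Closest to ours is the paper of Khoshnevisan, Levin and M\'endez-Hern\'andez \cite{KLM}, who found the capacity of centered balls in the classical Wiener space up to constant factors.

A general target raises two difficulties. The probability of the relevant shifted ball is not known up to a constant factor. Moreover the events in (\ref{io}) come in clusters, and the length of a cluster depends on $f$. In this article we show that the second quantity can always be read from the first variation of the first. This gives a test for $\alpha_n$ and $\beta_n$ at every $f\in\SSS_2$. It also gives a test for the multivariate uniform empirical process at every target, although in dimension $d\ge3$ we have no sharp estimate even for centered balls.

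The proof rests on the log-concavity of Gaussian measures. Talagrand \cite{Ta} used it, as a property of the radius, to state a test in terms of an unknown small ball function. We use it as a property of the two functions that bound the ball from above and below. The resulting bound (\ref{twopoint}) is a Gaussian relative of the bound on the covariogram of a convex body by its projection body (see \cite{Sc}). The main step is to show that this bound gives the right order of the hitting probability, with no condition on the shape of the target. Our results are stated in \S2 and proved in \S3.

\section{Main Results}

Let $G$ be a centered Gaussian process with continuous paths on a compact metric space $T$. Let $(H,|\cdot|_H)$ be its reproducing kernel Hilbert space and $\SSS$ the unit ball of $H$. Put $\phi(\e):=-\log\PP(\|G\|\le\e)$. We assume that
\begin{equation}\label{A}
\dim H=\infty\qquad\text{and}\qquad\limsup_{\e\to0}\phi(\e/2)/\phi(\e)<\infty.
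\end{equation}
For $h\in H$ and $\e>0$, set $p(h,\e):=\PP(\|G-h\|\le\e)>0$. Consider the map
\[
(g_+,g_-)\mapsto\log\PP(h-\e-g_-\le G\le h+\e+g_+)
\]
on $C(T)^2$. It is concave by Borell's theorem \cite{Bo}, it is nondecreasing, and it is bounded near the origin. Hence it has a supergradient at the origin, made of two finite positive measures $\mu_+,\mu_-$ on $T$: for all $g_\pm\in C(T)$,
\begin{equation}\label{P}
\PP(h-\e-g_-\le G\le h+\e+g_+)\le p(h,\e)\exp\Big(\int g_+\,d\mu_++\int g_-\,d\mu_-\Big).
\end{equation}
We call $\mu:=\mu_++\mu_-$ the \emph{boundary measure} of the ball. If the supergradient is not unique, any choice will do. The mass $\mu(T)$ equals $\partial_\e\log p(h,\e)$ wherever this derivative exists. We write $\|x\|_\mu:=\int|x|\,d\mu$.

Given $f\in\SSS$ and $r_n>0$, let $p_n:=p(b_nf,b_nr_n)$, let $\mu_n$ be the boundary measure of this ball, and set
\[
\tau_n:=\EE\Big[\frac1{L_n+\|G\|_{\mu_n}^2}\Big].
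\]
Our first result is the general test.

\begin{theo}\label{T1}
Assume (\ref{A}). Let $\xi_n$ be random functions on $T$ such that, for some $\eta>0$ and some independent copies $G_i$ of $G$,
\begin{equation}\label{SA}
\|\xi_n-n^{-1/2}(G_1+\dots+G_n)\|=O\big((\log n)^{-\eta}\big)\quad\text{a.s.}
\end{equation}
Then, for every $f\in\SSS$ and every nonincreasing sequence $r_n>0$, the probability (\ref{io}) equals $0$ or $1$ according as
\begin{equation}\label{series}
\sum_n\frac{p_n}{n\,\tau_n}
\end{equation}
converges or diverges.
\end{theo}

\begin{rem}
The number $\tau_n$ plays the role of the length of a cluster on the scale $\log n$. It is not a function of $L_n$ and $\mu_n(T)$ alone, but reflects how $\mu_n$ is spread over $T$. Every separable Banach space embeds isometrically in some $C(T)$, so Theorem \ref{T1} covers any norm for which (\ref{A}) holds.
\end{rem}

In our second theorem, $\alpha_n(t):=n^{1/2}(F_n(t)-t_1\cdots t_d)$ is the uniform empirical process on $T=[0,1]^d$, and $G$ is its Gaussian limit, the pinned Brownian sheet. For $d=1$ we have $\SSS=\SSS_2$.

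\begin{theo}\label{T2}
Let $\xi_n=\alpha_n$ with $d\ge1$, or $\xi_n=\beta_n$ with $d=1$. The test of Theorem \ref{T1} holds for every $f\in\SSS$ and every nonincreasing sequence $r_n>0$. Moreover (\ref{series}) may be replaced by
\begin{itemize}
\item[(i)] $\sum_nL_np_n/(nr_n^2)$, if $|f|_H<1$;
\item[(ii)] $\sum_nL_np_n/n$, if $d=1$, $|f|_H=1$ and $f'$ has bounded variation.
\end{itemize}
\end{theo}

\begin{rem}
With $f=0$, part (i) describes the lower functions of the Kolmogorov--Smirnov statistic in every dimension. Suppose that $d=1$, $|f|_H<1$, $f'$ has bounded variation and $r_n\asymp1/L_n$. By (\ref{BV}) below and Kolmogorov's formula for $\PP(\|G\|\le\e)$, the series in (i) then behaves like
\[
\sum_n\frac{L_n^{7/2}}{n(\log n)^{|f|_H^2}}\exp\Big(-\frac{\pi^2}{16L_nr_n^2}\Big).
\]
The weight $L_n/r_n^2\asymp(b_nr_n)^{-6}$ agrees with the one found in \cite{KLM} for centered balls.
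\end{rem}

We turn to the local processes, which do not fall under (\ref{SA}). Here $G$ is a Wiener process on $[0,1]$, and $p_n$ is computed accordingly.

\begin{theo}\label{T3}
Let $f\in\SSS_1$ be such that $\int f'^2=1$ and $f'$ has bounded variation. Let $r_n>0$ be nonincreasing, and assume that
\begin{equation}\label{an}
a_n\downarrow0,\qquad na_n\uparrow\infty,\qquad\limsup_n a_nL_n<\infty,\qquad\liminf_n na_n/L_n^3>0.
\end{equation}
For $\xi_n=a_n^{-1/2}\alpha_n(a_n\cdot)$, the probability (\ref{io}) equals $0$ or $1$ according as $\sum_nL_np_n/n$ converges or diverges. The same holds for $\xi_n=a_n^{-1/2}\beta_n(a_n\cdot)$ if in addition $\liminf_nna_n/L_n^5>0$.
\end{theo}

\begin{rem}
Theorem \ref{T3} asks more of $na_n$ than the condition $na_n/L_n^{7/3}\to\infty$ under which (\ref{chung}) is obtained in \cite{Va} for these targets. A test is sensitive to unbounded factors in $p_n$, and the cubic term of Cram\'er's expansion has order $(L_n^3/na_n)^{1/2}$. This suggests that the exponent $3$ is needed, but we do not prove it. We have no test for the local processes at rougher targets, nor for Strassen's rescaling of a single Wiener path.
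\end{rem}

Our last result evaluates the series. We say that $f$ is \emph{piecewise smooth with $m$ corners} if there are points $0<t_1<\dots<t_m<1$ at which $f'$ has nonzero jumps $J_1,\dots,J_m$, and if $f'$ is absolutely continuous between these points, with $f''$ of bounded variation. In the setting of Theorem \ref{T2}(ii) put
\[
J:=\sum_i|J_i|,\qquad\theta:=\tfrac{13}6-m.
\]
In the setting of Theorem \ref{T3} put
\[
J:=\sum_i|J_i|+|f'(1)|,\qquad\theta:=2-m-\tfrac23\mathbf 1_{\{f'(1)\ne0\}}.
\]
Let $\mathcal E(z)$ be the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dy^2}-zy$ on $[-1,1]$, and set
\[
\Theta(x):=Jx-x^{-2}\int_0^1\mathcal E\big(x^3f''(t)\big)\,dt,\qquad x>0.
\]

\begin{theo}\label{T4}
Under the assumptions of Theorem \ref{T2}(ii) or of Theorem \ref{T3}, let $f$ be piecewise smooth with $m$ corners. Uniformly for $x$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{sharp}
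\PP\big(\|G/b_n-f\|\le xb_n^{-4/3}\big)\asymp\frac{L_n^{\theta-2}}{\log n}\exp\big(b_n^{2/3}\Theta(x)\big).
\end{equation}
Hence, if $r_n=x_nb_n^{-4/3}$ is nonincreasing and $x_n\asymp1$, then (\ref{io}) equals $1$ if and only if
\[
\sum_n\frac{L_n^{\theta-1}}{n\log n}\exp\big(b_n^{2/3}\Theta(x_n)\big)=\infty.
\]
The function $\Theta$ has a unique zero $x_f$, with $\Theta'(x_f)>0$, and almost surely
\begin{equation}\label{second}
\liminf_{n\to\infty}\frac{b_n^{2/3}}{\log L_n}\Big(b_n^{4/3}\|\xi_n/b_n-f\|-x_f\Big)=-\frac{\theta}{\Theta'(x_f)}.
\end{equation}
\end{theo}

\begin{rem}
The exponential term in (\ref{sharp}) goes back to \cite{Cs} and \cite{GL}, and $2^{-2/3}x_f$ is the constant $\chi_f$ in (\ref{chung}). The power of $L_n$ decides whether this constant is reached: we have $\|\alpha_n/b_n-f\|\le x_fb_n^{-4/3}$ infinitely often if and only if $f$ has at most two corners. For the local process and $f(t)=t$, we find $x_f=\pi^{2/3}/2$, and the limit in (\ref{second}) is $-4/9$.
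\end{rem}

\section{Proofs}

The letters $C,c$ denote positive constants that may change from line to line. In \S\ref{hit} they depend only on the law of $G$. Afterwards they may also depend on $f$ and on the sequences involved. For $h\in H$, let $\hat h$ be the associated Gaussian linear functional. We use the following results; see \cite{Bg} for (a).

\begin{Fact}\label{F1}
Let $D,D'$ be closed symmetric convex sets, and let $G'$ be an independent copy of $G$.
\begin{itemize}
\item[(a)] (Cameron--Martin, Anderson.) For $h\in H$,
\[
\PP(G\in h+D)=e^{-|h|_H^2/2}\,\EE\big[e^{-\hat h(G)};G\in D\big]\ge e^{-|h|_H^2/2}\,\PP(G\in D).
\]
For every $x$, $\PP(G\in x+D)\le\PP(G\in D)$.
\item[(b)] (Nelson \cite{Ne}.) For $0\le\rho\le1$ and $G_\rho:=\rho G+(1-\rho^2)^{1/2}G'$, we have $\EE\,g(G)g'(G_\rho)\le\|g(G)\|_{1+\rho}\|g'(G)\|_{1+\rho}$. Also, the correlation of $g(G)$ and $g'(G_\rho)$ is at most $\rho$.
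\item[(c)] (Royen \cite{Ro}.) $\PP(G\in D\cap D')\ge\PP(G\in D)\,\PP(G\in D')$.
\item[(d)] (Lata\l a and Oleszkiewicz \cite{LO}.) Let $Z$ be a centered Gaussian vector in a separable Banach space. Let $M$ be the median of its norm $|Z|$, and let $\sigma^2$ be the largest variance of a functional of norm one. Then $\PP(|Z|\le yM)\le\frac12(2y)^{M^2/(4\sigma^2)}$ for $0\le y\le1$.
\end{itemize}
\end{Fact}

\subsection{Visits of the Ornstein--Uhlenbeck process to a ball}\label{hit}

Let $Y$ be a Brownian motion in $C(T)$ such that $Y(1)$ is distributed as $G$. Then $X_s:=e^{-s/2}Y(e^s)$ is a stationary reversible Markov process, and $(X_0,X_s)$ is distributed as $(G,G_\rho)$ with $\rho=e^{-s/2}$.

Throughout this subsection, $\Lab\ge1$, $|h|_H^2\le2\Lab$ and $\e>0$. We write $\mu$ for the boundary measure of the ball $A:=\{x:\|x-h\|\le\e\}$, and we set
\[
p:=p(h,\e),\quad\kappa:=\mu(T),\quad\tau:=\EE(\Lab+\|G\|_\mu^2)^{-1},\quad\ell:=\Lab+\log(1/p).
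\]

\begin{lem}\label{L1}
We have $\int h\,d(\mu_+-\mu_-)\le0$, $\ \Lab\le1/\tau\le\Lab+C\kappa^2$, and
\begin{equation}\label{kappa}
\e\kappa\le2\log\frac p{p(h,\e/2)}\le C\ell,\qquad p(h,\e-\delta)\ge p\,e^{-C\ell\delta/\e}\quad(0\le\delta\le\e/2).
\end{equation}
Moreover $\max(1/\e,\kappa,1/\tau)\le e^{o(\ell)}$, uniformly as $\ell\to\infty$.
\end{lem}

\begin{proof}
Anderson's inequality gives $p\le e^{-\phi(\e)}$. So (\ref{P}) with $g_\pm=\mp h$ yields the first claim. The second follows from Jensen's inequality.

The first inequality in (\ref{kappa}) is (\ref{P}) with $g_\pm=-\e/2$. By Fact \ref{F1}(a) and (\ref{A}),
\[
-\log p(h,\e/2)\le\Lab+\phi(\e/2)\le\Lab+C(1+\phi(\e))\le C\ell.
\]
The last bound in (\ref{kappa}) then follows from the concavity of $\log p(h,\cdot)$.

Since $\dim H=\infty$, we have $p\le\PP(\|G\|\le\e)\le C_N\e^N$ for every $N$. Hence $1/\e\le e^{o(\ell)}$, and the same bound follows for $\kappa$ and $1/\tau$.
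\end{proof}

The next proposition is the core of the paper.

\begin{propo}\label{main}
Let $\eta>0$. There is $\Lab_0=\Lab_0(G,\eta)$ such that, whenever $\Lab\ge\Lab_0$, $p\ge e^{-3\Lab}$ and $0\le\delta\le e^{-\eta\Lab}$,
\begin{equation}\label{up}
\PP\Big(\min_{0\le s\le1}\|X_s-h\|\le\e+\delta\Big)\le C\,\frac p\tau.
\end{equation}
If in addition $p\le e^{-\Lab/2}$, then
\begin{equation}\label{low}
\PP\Big(\min_{0\le s\le1}\|X_s-h\|\le\e-\delta\Big)\ge c\,\frac p\tau.
\end{equation}
\end{propo}

By Lemma \ref{L1}, we may assume in both proofs that $\e\kappa\le C\Lab$, $\delta\kappa\le1$ and $p(h,\e-\delta)\ge p/2$.

\begin{proof}[Proof of (\ref{low})]
Let $R(s):=\PP(X_0\in A,X_s\in A)$. The pair $(X_0,X_s)$ is distributed as $(aG+a'G',aG-a'G')$, where $a^2=(1+e^{-s/2})/2$ and $a'^2=1-a^2$. Both components lie in $A$ if and only if $|aG-h|\le\e-a'|G'|$ on $T$. Given $G'$, this is the event in (\ref{P}) with
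\[
g_\pm=(a^{-1}-1)(\e\pm h)-(a'/a)|G'|.
\]
For $s\le1$ we have $a^{-1}-1\le s$ and $(a'/a)^2=\tanh(s/4)\ge s/5$. Using the first claim of Lemma \ref{L1}, we obtain
\begin{equation}\label{twopoint}
R(s)\le p\,e^{s\e\kappa}\,\EE\exp\big(-\tfrac13\sqrt s\,\|G\|_\mu\big).
\end{equation}
Now $\int_0^{1/\Lab}e^{-\sqrt s\,y/3}ds\le\min(1/\Lab,18/y^2)$. Therefore $\int_0^{1/\Lab}R\le C_1p\tau$ for some constant $C_1\ge1$.

Let $P_s$ be the semigroup of $X$. Since $R(s)=\|P_{s/2}\mathbf 1_A\|_2^2$ is nonincreasing, $R(1/\Lab)\le C_1\Lab p\tau$. The function $g:=P_{1/(2\Lab)}\mathbf 1_A$ satisfies $\|g\|_1=p$ and $\|g\|_2^2=R(1/\Lab)$. For $s\le1$ put $\vartheta:=\tanh(s/4)$. Fact \ref{F1}(b) and H\"older's inequality give
\[
R(1/\Lab+s)\le\|g\|_{1+e^{-s/2}}^2\le p^{2\vartheta}(C_1\Lab p\tau)^{1-\vartheta}\le C_1\Lab p\tau\,(p/\tau)^\vartheta.
\]
By Lemma \ref{L1}, $p/\tau\le e^{-\Lab/4}$ for large $\Lab$. So the last factor is at most $e^{-\Lab s/20}$, and $\int_0^1R\le Cp\tau$.

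The time spent by $X$ in the ball of radius $\e-\delta$ during $[0,1]$ thus has mean at least $p/2$ and second moment at most $2Cp\tau$. The Cauchy--Schwarz inequality gives (\ref{low}).
\end{proof}

\begin{proof}[Proof of (\ref{up})]
We single out the two directions in which $\|\cdot\|_\mu$ is largest. Over a short time interval, the motion in all other directions is absorbed by enlarging the ball, and a planar hitting problem remains. Two directions suffice because Brownian motion is transient in dimension three.

\emph{Step 1: a bound on $\tau$.} For $i=1,2,3$, choose successively a unit vector $e_i\in H$ that maximizes $\|\cdot\|_\mu$ among the unit vectors orthogonal to the previous ones. This is possible because $\SSS$ is compact in $C(T)$. Put $\sigma_i:=\|e_i\|_\mu$, so that $\sigma_1\ge\sigma_2\ge\sigma_3$. Write
\[
G=Z_1e_1+Z_2e_2+G^\perp,
\]
where $Z=(Z_1,Z_2)$ is standard normal and independent of $G^\perp$. Let $v(t)$ be the standard deviation of $G^\perp(t)$, and set
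\[
\Sigma:=\int v\,d\mu,\qquad u_0:=\frac1{\max(\Lab,\Sigma^2)},\qquad q(u):=\prod_{i=1}^2\min\Big(1,\frac1{\sigma_i\sqrt u}\Big).
\]
We claim that
\begin{equation}\label{tau}
\tau\le C\int_0^{u_0}q(u)\,du.
\end{equation}

The functional $l_i(x):=\int x\operatorname{sgn}(e_i)\,d\mu$ satisfies $|l_i|\le\|\cdot\|_\mu$ and $l_i(e_i)=\sigma_i$. By the maximality of $e_i$, it vanishes on the orthogonal complement of $e_1,\dots,e_i$. Hence
\[
l_1(G)=\sigma_1Z_1,\qquad l_2(G)=\sigma_2Z_2+l_2(e_1)Z_1,\qquad\operatorname{Var}l_3(G^\perp)=\sigma_3^2.
\]
The event $\sqrt u\|G\|_\mu\le1$ forces $\sqrt u|l_i(G)|\le1$ for $i=1,2$. These two conditions involve $Z$ only and have joint probability at most $q(u)$. Anderson's inequality, applied given $Z$, therefore yields
\[
\PP(\sqrt u\|G\|_\mu\le1)\le q(u)q^\perp(u),\qquad q^\perp(u):=\PP(\sqrt u\|G^\perp\|_\mu\le1).
\]
Consequently
\[
\tau\le\EE\min(\Lab^{-1},\|G\|_\mu^{-2})\le\int_0^{1/\Lab}q(u)q^\perp(u)\,du.
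\]
This proves (\ref{tau}) if $u_0=1/\Lab$. Otherwise $u_0=\Sigma^{-2}$. As $q$ is nonincreasing, it is then enough to check that
\begin{equation}\label{trans}
q(u)q^\perp(u)\le Cq(u_0)(u_0/u)^{3/2},\qquad u\ge u_0.
\end{equation}
The median $M$ of the Gaussian seminorm $\|G^\perp\|_\mu$ is at least an absolute constant times its mean $(2/\pi)^{1/2}\Sigma$. There are two cases.
\begin{itemize}
\item If $M^2\ge12\sigma_3^2$, Fact \ref{F1}(d) in $L^1(\mu)$ gives $q^\perp(u)\le(2/(M\sqrt u))^3\le C(u_0/u)^{3/2}$.
\item If $M^2<12\sigma_3^2$, then $\sigma_i\sqrt{u_0}\ge c$ for $i=1,2,3$. Hence $q(u)\le Cq(u_0)u_0/u$ and $q^\perp(u)\le1/(\sigma_3\sqrt u)\le C(u_0/u)^{1/2}$.
\end{itemize}
In both cases (\ref{trans}) holds, which proves (\ref{tau}).

\emph{Step 2: reduction to the plane.} Let $E$ be the event that $\|X_s-h\|\le\e+\delta$ for some $s\in[0,\log(1+u_0)]$. Take $G=Y(1)$, and decompose
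\[
Y(1+u)-Y(1)=w_1(u)e_1+w_2(u)e_2+Y^\perp(u),\qquad h=h_1e_1+h_2e_2+h^\perp.
\]
Here $w=(w_1,w_2)$ is a planar Brownian motion, and $Z,w,G^\perp,Y^\perp$ are independent. Define
\[
V(u):=Z+w(u)-(\sqrt{1+u}-1)(h_1,h_2),\qquad g:=\sup_{u\le u_0}|Y^\perp(u)|+u_0|h^\perp|+u_0\e+2\delta.
\]
The supremum is taken pointwise, so $g$ is a random element of $C(T)$. On $E$ we have $\|Y(1+u)-\sqrt{1+u}\,h\|\le\sqrt{1+u}\,(\e+\delta)$ for some $u\le u_0$. At that time $V(u)$ belongs to the closed set
\[
S:=\{y\in\RR^2:\ |y_1e_1+y_2e_2+G^\perp-h|\le\e+g\ \text{ on }T\},
\]
which is independent of $V$.

We have $|h^\perp|\le(2\Lab)^{1/2}v$ on $T$, so the $\mu$-integrals of the last three terms of $g$ are bounded by a constant. If $\Sigma=0$, the first term has integral zero. Otherwise, Jensen's inequality for the probability measure $v\,d\mu/\Sigma$ gives
\[
\EE\exp\Big(\int\sup_{u\le u_0}|Y^\perp(u)|\,d\mu\Big)\le\EE\exp\Big(\Sigma\sqrt{u_0}\,\sup_{u\le1}|w_1(u)|\Big)\le C.
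\]
Let $Q:=[-d_1,d_1]\times[-d_2,d_2]$, with $d_i:=1/\max(\sigma_i,\Lab^{1/2})$. If $Z\in S+Q$, then $|G-h|\le\e+g+d_1|e_1|+d_2|e_2|$. Since $g$ is independent of $G$, (\ref{P}) shows that
\begin{equation}\label{SQ}
\PP(Z\in S+Q)\le p\,e^2\,\EE\exp\Big(\int g\,d\mu\Big)\le Cp.
\end{equation}

\emph{Step 3: the planar estimate.} Over a time interval of length $u\le u_0$, each coordinate of $V$ has a Gaussian increment with variance $u$ and with mean at most $u|h|_H/2\le\sqrt u$ in absolute value. The increment of $V$ therefore lies in $Q$ with probability at least $cq(u)$. We condition on $S$ and apply the strong Markov property at the first visit of $V$ to $S$. This gives
\begin{equation}\label{occ}
c\,\PP(E)\int_0^{u_0}q(u)\,du\le\int_0^{2u_0}\PP(V(u)\in S+Q)\,du.
\end{equation}
For $u\le2/\Lab$, the ratio of the density of $V(u)$ to that of $Z$ is at most $\exp(u|y|^2/2+u|y||h|_H)$. This is bounded by a constant on $\{|y|^2\le10\Lab\}$. Moreover $\PP(|V(u)|^2>10\Lab)\le e^{-3\Lab}\le p$ for large $\Lab$. By (\ref{SQ}), the right side of (\ref{occ}) is at most $Cu_0p$.

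With (\ref{tau}) we obtain $\PP(E)\le Cu_0p/\tau$. The interval $[0,1]$ is covered by at most $3/u_0$ intervals of length $\log(1+u_0)$, so (\ref{up}) follows by stationarity.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We may assume that $\eta\le1$ and, after enlarging the probability space, that $Y(n)=G_1+\dots+G_n$. Gaussian tail bounds and the Borel--Cantelli lemma give $\sup_{n-1\le u\le n}\|Y(u)-Y(n)\|=O(\log n)$ almost surely. Hence (\ref{SA}) implies
\begin{equation}\label{approx}
\|\xi_{\lceil e^s\rceil}-X_s\|=O(s^{-\eta})\quad\text{a.s., as }s\to\infty.
\end{equation}
Let $A_n$ be the ball with center $b_nf$ and radius $b_nr_n$. We apply \S\ref{hit} to $A_n$ with $\Lab=L_n$, and we put $\Gamma_n:=p_n/\tau_n$. By Lemma \ref{L1}, for large $n$,
\begin{equation}\label{small}
p_n\le(\log n)^{-3}\quad\Longrightarrow\quad\Gamma_n\le(\log n)^{-2}.
\end{equation}
The next lemma disposes of radii that are too large.

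\begin{lem}\label{L2}
Let $0<\gamma<1$. If $p_n>(\log n)^{\gamma-1}$ for infinitely many $n$, then $\sum p_n/n=\infty$ and (\ref{io}) equals $1$.
\end{lem}

\begin{proof}
Take such an $n$, large. Set $I:=[\log n-(\log n)^{1-\gamma/2},\log n]$ and $\delta:=(\log n)^{-\min(\eta,\gamma)/4}$. Let $A'$ be the ball $A_n$ with its radius reduced by $\delta$. By Lemma \ref{L1}, $\PP(G\in A')\ge p_n/2$.

If $\log n'\in I$, then $r_{n'}\ge r_n$ and $b_n-b_{n'}=o(\delta)$. So $A_{n'}$ contains the $\delta/2$-neighborhood of $A'$. In particular $\sum_{\log n'\in I}p_{n'}/n'\ge c(\log n)^{\gamma/2}$, which proves the first claim.

Let $N$ be the number of integers $i\in I$ with $X_i\in A'$. Then $\EE N\ge c(\log n)^{\gamma/2}$, and $\operatorname{Var}N\le C\,\EE N$ by Fact \ref{F1}(b). Hence $\PP(N\ge1)\to1$, and almost surely $N\ge1$ for infinitely many of these $n$. The second claim follows from (\ref{approx}).
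\end{proof}

Let $N_k:=\{n:k\le\log n<k+1\}$, and note that $\sum_{n\in N_k}1/n\to1$.

Suppose first that (\ref{series}) converges. Let $n_k$ minimize $\Gamma_n$ over $N_{k-1}$, so that $\sum_k\Gamma_{n_k}<\infty$. Put $\delta_k:=(\log n_k)^{-\eta/2}$. For $n\in N_k$ we have $r_n\le r_{n_k}$ and $b_n-b_{n_k}=O(1/k)$. By (\ref{approx}), almost surely for large $k$, if $\|\xi_n/b_n-f\|\le r_n$ for some $n\in N_k$, then
\[
\min_{k\le s\le k+1}\|X_s-b_{n_k}f\|\le b_{n_k}r_{n_k}+\delta_k.
\]
If $p_{n_k}\ge(\log n_k)^{-3}$, this event has probability at most $C\Gamma_{n_k}$ by (\ref{up}). Otherwise, we enlarge the radius until the ball has probability $(\log n_k)^{-3}$, and (\ref{up}) with Lemma \ref{L1} gives the bound $Ck^{-2}$. By the Borel--Cantelli lemma, (\ref{io}) equals $0$.

Suppose now that (\ref{series}) diverges. By Lemma \ref{L2}, we may assume that $p_n\le(\log n)^{-1/2}$ for large $n$. Let $n_k$ maximize $\Gamma_n$ over $N_{k+1}$, define $\delta_k$ as above, and set
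\[
E_k:=\Big\{\min_{k\le s\le k+1}\|X_s-b_{n_k}f\|\le b_{n_k}r_{n_k}-\delta_k\Big\}.
\]
We have $\sum_k\Gamma_{n_k}=\infty$, so (\ref{small}) and (\ref{low}) give $\sum_k\PP(E_k)=\infty$. For $j>k$, the Markov property and Fact \ref{F1}(b) show that
\[
\operatorname{Cov}(\mathbf 1_{E_k},\mathbf 1_{E_j})\le e^{-(j-k-1)/2}\big(\PP(E_k)\PP(E_j)\big)^{1/2}.
\]
The variance of $\sum_{k\le N}\mathbf 1_{E_k}$ is thus at most a constant times its mean, and almost surely infinitely many $E_k$ occur. For $s\in[k,k+1]$ and $n=\lceil e^s\rceil$, we have $r_n\ge r_{n_k}$ and $b_{n_k}-b_n=O(1/k)$. By (\ref{approx}), (\ref{io}) equals $1$.\qed

\subsection{Proof of Theorem \ref{T2}}

Condition (\ref{SA}) holds with a polynomial rate. For $\alpha_n$ this is the approximation by a Kiefer process of Cs\"org\H o and R\'ev\'esz \cite{CR}. For $\beta_n$ one adds Kiefer's bound $\|\alpha_n+\beta_n\|=O(n^{-1/4}\log n)$ a.s.\ \cite{Ki}.

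\medskip\noindent\emph{Step 1: small balls of the sheet.} Let $W$ be the Wiener sheet on $[0,1]^d$ and $\phi_d$ its small ball function. Let $\phi_0$ be that of a standard normal variable. By \cite{Cs2} and \cite{DKLL}, for small $\e$,
\[
c\,\e^{-2}|\log\e|^{2d-2}\le\phi_d(\e)\le C\e^{-2}|\log\e|^{2d-1}.
\]
In particular $\phi_{d-1}(c\e)=o(\phi_d(\e))$ for every $c>0$.

Consider a slab $D=\{a\le t_i\le a+1/k\}\subset[0,1]^d$. On $D$, the sheet is the sum of its value on the face $t_i=a$ and of an independent sheet, whose norm is distributed as $k^{-1/2}\|W\|$. Therefore
\begin{equation}\label{slab0}
-\log\PP\big(\sup_D|W|\le\e\big)\le\phi_{d-1}(\e/2)+\phi_d(\sqrt k\,\e/2).
\end{equation}
Cut the cube into $k$ parallel slabs. The $k$ sheets just described are independent, and they are bounded by $2\e$ when $\|W\|\le\e$. Hence
\begin{equation}\label{rev}
k\,\phi_d(2\sqrt k\,\e)\le\phi_d(\e).
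\end{equation}
With $k=16$, Fact \ref{F1}(c) and (\ref{slab0}) give $\phi_d(\e)\le16\phi_{d-1}(\e/2)+16\phi_d(2\e)$. So $\phi_d$ is doubling.

Next, $W(t)=G(t)+t_1\cdots t_dZ$ with $Z$ standard normal and independent of $G$. By Anderson's inequality, $\phi\le\phi_d$ and (\ref{slab0}) holds for $G$. Also $\phi_d(2\e)\le\phi(\e)+\phi_0(\e)$. Thus $\phi\asymp\phi_d$, condition (\ref{A}) holds, and Theorem \ref{T1} applies.

From (\ref{slab0}) and (\ref{rev}) we also get a constant $K>1$ such that, as $\e\to0$,
\begin{equation}\label{slab}
\phi(K\e)\le\phi(\e)/2,\qquad-\log\PP\big(\sup_D|G|\le\e/2\big)\le(C/k+o(1))\,\phi(\e).
\end{equation}

\medskip\noindent\emph{Step 2: proof of (i).} Choose $\gamma>0$ with $1-\gamma>|f|_H^2$. If Lemma \ref{L2} applies, both series diverge. By Lemma \ref{L1}, the indices with $p_n\le(\log n)^{-3}$ contribute a finite amount to both. It remains to show that $1/\tau_n\asymp L_n/r_n^2$ along the indices with
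\[
(1-\gamma)L_n\le\log(1/p_n)\le3L_n.
\]
Write $\e=b_nr_n$ and $\kappa=\mu_n(T)$. For these indices, Fact \ref{F1}(a) gives $\phi(\e)\asymp L_n$, so $\e\to0$. We need de Acosta's estimate \cite{dA}
\begin{equation}\label{acosta}
\log p_n\le-|f|_H^2L_n-\phi(\e)+o(L_n).
\end{equation}
To check it, write $f=f_0+f_1$, with $\hat f_0$ a continuous functional and $|f_1|_H$ arbitrarily small. On $\{\|G\|\le\e\}$ we have $b_n\hat f_0(G)=o(L_n)$. By Fact \ref{F1}(a), $\EE[e^{-b_n\hat f_1(G)};\|G\|\le\e]\le\exp(|f_1|_H^2L_n-\phi(\e))$. This proves (\ref{acosta}).

Take $g_\pm=(K-1)\e$ in (\ref{P}). By Fact \ref{F1}(a), (\ref{acosta}) and (\ref{slab}),
\[
(K-1)\e\kappa\ge\phi(\e)-\phi(K\e)-o(L_n)\ge cL_n.
\]
Together with (\ref{kappa}), this gives $\kappa\asymp L_n/\e$, that is, $\kappa^2\asymp L_n/r_n^2$. By Lemma \ref{L1}, $1/\tau_n\le C\kappa^2$.

For the reverse bound, let $g$ be continuous, with $0\le g\le1$ and $g=0$ outside a slab $D$ of width $1/k$. By Fact \ref{F1}(a) and (c),
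\[
\PP\big(|G-b_nf|\le\e(1-g/2)\big)\ge e^{-|f|_H^2L_n-\phi(\e)}\,\PP\big(\sup_D|G|\le\e/2\big).
\]
We compare this with (\ref{P}) for $g_\pm=-\e g/2$. By (\ref{acosta}) and (\ref{slab}), the probability measure $\bar\mu_n:=\mu_n/\kappa$ satisfies $\int g\,d\bar\mu_n\le C/k+o(1)$. Hence any weak limit point $\bar\mu$ of $\bar\mu_n$ gives no mass to the hyperplanes $\{t_i=a\}$.

The support of $\bar\mu$ therefore contains three distinct points of $(0,1)^d$. The values of $G$ at these points are linearly independent. We can thus choose continuous functions $0\le g_j\le1$, supported near these points, such that the vector $(\int Gg_j\,d\bar\mu)_{j\le3}$ has a nonsingular covariance matrix. The corresponding matrices for $\bar\mu_n$ converge to it along the subsequence. Since $|y|^{-2}$ is locally integrable on $\RR^3$, $\EE\|G\|_{\bar\mu_n}^{-2}$ stays bounded along that subsequence. By compactness, $\tau_n\le C\kappa^{-2}$ for all large indices under consideration. This proves (i).

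\medskip\noindent\emph{Step 3: proof of (ii).} The estimates of this step hold for both the Brownian bridge and the Wiener process. If $f'$ has bounded variation, an integration by parts gives $|\hat f(G)|\le C\|G\|$. By Fact \ref{F1}(a),
\begin{equation}\label{BV}
0\le\log p(\lab f,\e)+\tfrac12\lab^2|f|_H^2+\phi(\e)\le C\lab\e.
\end{equation}
Let $|f|_H=1$. Recall that $\phi(\e)\le C\e^{-2}$ for all $\e$, and that $\phi(\e)\ge c\e^{-2}$ for $\e\le1$. We can fix $x_1>0$ so small that, for large $\lab$,
\begin{equation}\label{x1}
\log p(\lab f,\e)\le-\lab^2/2-\lab^{2/3}\qquad(\e\le x_1\lab^{-1/3}).
\end{equation}
For the indices with $r_n\le x_1b_n^{-4/3}$, Lemma \ref{L1} gives $L_n\le1/\tau_n\le C\log^3(1/p_n)$. By (\ref{x1}), these indices contribute a finite amount to both series. On the other hand, (\ref{kappa}) and (\ref{BV}) give
\begin{equation}\label{kl}
\kappa\le2\e^{-1}\big(C\lab\e+\phi(\e/2)\big)\le C\lab\qquad(\e\ge x_1\lab^{-1/3}/2).
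\end{equation}
For the remaining indices, Lemma \ref{L1} then shows that $1/\tau_n\asymp L_n$.\qed

\subsection{Proof of Theorem \ref{T3}}

Put $H_n:=n^{1/2}\alpha_n$. The first part of the next statement is due to Mason and van Zwet \cite{MvZ}. For the second, see \cite[Chapter 11]{SW}.

\begin{Fact}\label{F2}
For each $n$, one can construct $H_n$ and a Brownian bridge $B$ so that, for $1\le D\le n$ and $y\ge0$,
\[
\PP\Big(\sup_{t\le D/n}|H_n(t)-n^{1/2}B(t)|>C\log D+y\Big)\le Ce^{-cy}.
\]
For $a\le1/2$ and $y>0$, $\ \PP(\sup_{t\le a}|H_n(t)|>y)\le2\exp(-cy^2/(na+y))$.
\end{Fact}

Write $\zeta_n:=a_n^{-1/2}\alpha_n(a_n\cdot)$ and, for $K\in\RR$,
\[
E_n(K):=\{\|\zeta_n-b_nf\|\le b_nr_n+K/b_n\}.
\]
We prove that the test holds for the events $E_n(K)$, whatever the value of $K$. This also covers the quantile process. Indeed, by \cite[Theorem 5]{EM}, almost surely
\[
\|\zeta_n+a_n^{-1/2}\beta_n(a_n\cdot)\|=O\big((na_n)^{-1/4}L_n^{1/4}(L_n+\log na_n)^{1/2}\big).
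\]
This is $O(1/b_n)$ when $na_n\ge cL_n^5$, and $p_n$ is unchanged when $f$ is replaced by $-f$.

\medskip\noindent\emph{Step 1: truncation of the radii.} Since $\|f\|\le1$, we have
\begin{equation}\label{x2}
\log p(\lab f,\e)\ge\log p\big((\lab-\e/2)f,\e/2\big)\ge-\tfrac12(\lab-\e/2)^2-C\e^{-2}.
\end{equation}
So there is $x_2>x_1$ such that, for large $n$, $r_n\ge\frac12x_2b_n^{-4/3}$ implies $p_n\ge1/\log n$.

Suppose that $r_n>x_2b_n^{-4/3}$ infinitely often. Summing over $[\sqrt n,n]$ for such $n$, we see that the series diverges, both for $r_n$ and for $\min(r_n,x_2b_n^{-4/3})$. We may therefore always replace $r_n$ by this minimum.

Replacing $r_n$ by $\max(r_n,x_1b_n^{-4/3})$ does not change the nature of the series, by (\ref{x1}). It adds to the event only the event for the sequence $x_1b_n^{-4/3}$, which is null by Step 2 below. From now on we thus assume that $x_1\le b_n^{4/3}r_n\le x_2$.

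Then $p_n=(\log n)^{-1+o(1)}$ by (\ref{BV}). By (\ref{kl}) and (\ref{P}), for each fixed $K'$,
\begin{equation}\label{stab}
p(\lab f,\e)\asymp p_n\qquad\text{whenever}\quad|\lab-b_n|+|\e-b_nr_n|\le K'/b_n.
\end{equation}
In particular $p_{n'}\ge cp_n$ for $\sqrt n\le n'\le n$. Define $n_1:=16$ and $n_{j+1}:=n_j+\lceil n_j/L_{n_j}\rceil$. The series $\sum L_np_n/n$ then converges if and only if $\sum_jp_{n_j}$ does.

The law of $a^{-1/2}B(a\cdot)$ has density
\[
x\mapsto(1-a)^{-1/2}\exp\big(-ax(1)^2/(2-2a)\big)
\]
with respect to the Wiener measure. Since $a_nL_n$ is bounded, this density for $a=a_n$ is bounded above and below on the balls in (\ref{stab}). Hence (\ref{stab}) also holds for $a_n^{-1/2}B(a_n\cdot)$. Since $na_n\ge cL_n^3$, Fact \ref{F2} with $y=CL_n$ gives
\begin{equation}\label{kmt}
\PP\big(\|\zeta_n-a_n^{-1/2}B(a_n\cdot)\|>C/b_n\big)\le(\log n)^{-5}.
\end{equation}
So (\ref{stab}) holds for $\zeta_n$ as well, and $\PP(E_n(K))\asymp p_n$.

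\medskip\noindent\emph{Step 2: the convergent case.} Let $n_j\le n\le n':=n_{j+1}$ and $a':=a_{n'}$. The monotonicity in (\ref{an}) gives $1-C/L_n\le a'/a_n\le1$. Since $f$ is Lipschitz, the event $E_n(K)$ implies
\[
\|(n'a')^{-1/2}H_n(a'\cdot)-b_{n'}f\|\le b_{n_j}r_{n_j}+C/b_{n'}.
\]
The process $(n'a')^{-1/2}(H_{n'}-H_n)(a'\cdot)$ is independent of the first $n$ observations. By Fact \ref{F2}, its norm is at most $C/b_{n'}$ with probability at least $1/2$. Stopping at the first $n$ for which $E_n(K)$ occurs, and then using (\ref{kmt}) and (\ref{stab}), we obtain
\[
\PP\Big(\bigcup_{n_j\le n\le n'}E_n(K)\Big)\le2\,\PP\big(\|\zeta_{n'}-b_{n'}f\|\le b_{n_j}r_{n_j}+C/b_{n'}\big)\le Cp_{n_j}.
\]
The Borel--Cantelli lemma settles this case.

\medskip\noindent\emph{Step 3: the divergent case.} Let $i<j$ be large. Write $n=n_i$, $n'=n_j$, $a'=a_{n'}$, $L=L_{n'}$, $\rho=(n/n')^{1/2}$ and $P_{ij}:=\PP(E_n(K)\cap E_{n'}(K))$. The approximations below have error $O(1/b_{n'})$, outside an event of probability $O((\log n')^{-5})$. By Fact \ref{F2}, we may replace $(n'a')^{-1/2}(H_{n'}-H_n)(a'\cdot)$ by $(1-\rho^2)^{1/2}a'^{-1/2}B'(a'\cdot)$, where $B'$ is a bridge independent of the first $n$ observations.

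Suppose that $\rho^2\le L^{-3}$. By the second part of Fact \ref{F2} and by $n'a'\ge cL^3$, we may replace $(n'a')^{-1/2}H_n(a'\cdot)$ by zero. By independence,
\[
P_{ij}\le Cp_np_{n'}+C(\log n')^{-5}.
\]

Suppose that $\rho^2>L^{-3}$, so that $L_n\sim L$. We couple $H_n$ with a bridge $B$ independent of $B'$. Since $a'\le a_n$ and $n'a'\ge na_n$, we may replace $(\zeta_n,\zeta_{n'})$ by
\[
\Big(a_n^{-1/2}B(a_n\cdot),\ \ a'^{-1/2}\big(\rho B+(1-\rho^2)^{1/2}B'\big)(a'\cdot)\Big).
\]
Here $1-\rho\ge c\min(1,(j-i)/L)$, and $p_n,p_{n'}\le e^{-L/2}$. So Fact \ref{F1}(b) gives
\[
P_{ij}-C(\log n')^{-5}\le(Cp_np_{n'})^{1/(1+\rho)}\le C(p_n+p_{n'})\,e^{-c\min(j-i,L)}.
\]
Each index belongs to $O(L\log L)$ pairs of this second kind.

Finally $j=O(L_{n_j}\log n_j)$, so $\sum_jj(\log n_j)^{-5}<\infty$. With $s_N:=\sum_{j\le N}p_{n_j}\to\infty$, we obtain $\sum_{i<j\le N}P_{ij}\le Cs_N^2$. By the Kochen--Stone lemma \cite{KS}, $E_n(K)$ occurs infinitely often with positive probability. This probability is $1$ by the Hewitt--Savage law.\qed

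\subsection{Proof of Theorem \ref{T4}}

Put $\psi(y):=1-y^2$. For a function $z$ on $[0,s]$, let $k_z(y,y')$ be the density at time $s$ of a Wiener process $W$ started from $y$, killed on leaving $(-1,1)$, and weighted by $\exp\int_0^sz(u)W(u)\,du$.

\begin{lem}\label{L3}
Suppose that $s\ge1$ and that the sup-norm and the total variation of $z$ are at most $M$. Then, with constants depending only on $M$,
\[
k_z(y,y')\asymp\psi(y)\psi(y')\exp\Big(-\int_0^s\mathcal E(z(u))\,du\Big).
\]
\end{lem}

\begin{proof}
For a real number $a$, let $\psi_a$ be the eigenfunction for $\mathcal E(a)$ with $\psi_a'(-1)=1$. The eigenvalue is simple, so $\mathcal E$ and $a\mapsto\psi_a\in C^1[-1,1]$ are analytic. The function $\psi_a$ is positive on $(-1,1)$ and has simple zeros at $\pm1$. Hence, for $|a|,|a'|\le M$,
\[
\psi_a\asymp\psi,\qquad|\log(\psi_a/\psi_{a'})|\le C|a-a'|.
\]
On an interval of length $u$ where $z\equiv a$, the kernel maps $\psi_a$ to $e^{-u\mathcal E(a)}\psi_a$. For a step function $z$, we apply this on each interval and change the eigenfunction at each jump. The kernels are positive, so these changes cost a factor between $e^{-CM}$ and $e^{CM}$ in total. Therefore
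\[
\int k_z(y,y')\psi(y')\,dy'\asymp\psi(y)\exp\Big(-\int_0^s\mathcal E(z(u))\,du\Big).
\]
This extends to any $z$ of bounded variation by uniform approximation with step functions of no larger variation. We use it on $[0,s-1]$. On $[s-1,s]$ the weight is bounded above and below, and the Dirichlet heat kernel at time one is comparable to $\psi\otimes\psi$. The lemma follows.
\end{proof}

Let $\lab=b_n$ and $\e=x\lab^{-1/3}$. By Fact \ref{F1}(a) and an integration by parts, $p(\lab f,\e)$ equals
\[
e^{-\lab^2/2}\,\EE\Big[\exp\Big(\lab\int_0^1f''G\,dt+\lab\sum_iJ_iG(t_i)-\lab f'(1)G(1)\Big);\ \|G\|\le\e\Big].
\]
Rescale space by $\e$ and time by $\e^2$. We apply Lemma \ref{L3} on each of the $m+1$ intervals delimited by the corners, with $z(u)=x^3f''(\e^2u)$. The exponential factors of the lemma multiply to $\exp(-\e^{-2}\int_0^1\mathcal E(x^3f''))$. Each corner contributes
\[
\int_{-1}^1\psi(y)^2e^{\lab\e J_iy}\,dy\asymp(\lab\e)^{-3}e^{\lab\e|J_i|}.
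\]
For the Wiener process, the endpoint contributes $\int\psi(y)e^{-\lab\e f'(1)y}dy$. This is of order $(\lab\e)^{-2}e^{\lab\e|f'(1)|}$ if $f'(1)\ne0$, and of order one otherwise. For the bridge, the endpoint is $y'=0$ and we divide by the free density $\e/\sqrt{2\pi}$. Since $e^{-\lab^2/2}=1/\log n$, $\lab\e\asymp L_n^{1/3}$ and $1/\e\asymp L_n^{1/6}$, we obtain (\ref{sharp}). The explicit test follows from Theorems \ref{T2} and \ref{T3}.

By (\ref{sharp}),
\[
\Theta(x)=\lim_{n\to\infty}b_n^{-2/3}\big(\log p(b_nf,xb_n^{-1/3})+L_n\big).
\]
So the smooth function $\Theta$ is concave. It tends to $-\infty$ at $0$, and to $+\infty$ at infinity by (\ref{x2}), which holds for the bridge as well. Hence $\Theta'>0$ everywhere, and $\Theta$ has a unique zero $x_f$.

For $y\in\RR$, take $x_n=x_f+yb_n^{-2/3}\log L_n$. Then $r_n$ is ultimately nonincreasing, and the general term of the series has order $L_n^{\theta-1+y\Theta'(x_f)}/(n\log n)$. The series diverges if and only if $y\ge-\theta/\Theta'(x_f)$, which proves (\ref{second}).\qed

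\end{document}
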